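# Linear and Almost-Linear Convergence of Sparse Symmetric Connectionist Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete Hopfield net can need exponentially many moves to become stable, yet Kasif, Banerjee, Delcher and Sullivan observed only linearly many on random nets. We study this observation for $n$-node nets whose weights are independent, lie in $[-1,1]$, and have densities at most $\phi$. For fixed $\phi$ we prove three results.

- If the degree is bounded, the longest run has expected length $O(n)$.
- If the degree is $n^{o(1)}$, the sequential and random-order algorithms make $n^{1+o(1)}$ moves from every initial state, with high probability. No larger degree bound gives this guarantee.
- On complete graphs with suitably chosen mean weights, every run from the all-off state to a stable state has $\Omega(n^{3/2}/\log^4 n)$ moves, with high probability. This disproves the quasi-linear conjecture of Angel, Bubeck, Peres and Wei.

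## 1 Random Connectionist Networks

A symmetric connectionist network computes by letting its nodes change state, one at a time, until none of them can lower the energy [Hop82]. The same process is local search for MAX-CUT and the zero-temperature dynamics of a spin glass. In the worst case it takes exponential time, whatever the order of the moves [SY91].

Kasif et al. [KBDS93] gave one of the early exponential examples. Alongside it they reported that, in weeks of experiments on randomly generated nets, the number of moves was always linear in the number of nodes. Their observation raises two questions:

1. On which networks do random weights guarantee a linear, or almost linear, number of moves?
2. Where the guarantee fails, can a better firing order restore it?

The standard setting for such questions is smoothed analysis [ST04], in which the weights are independent and have densities at most $\phi$. Polynomial bounds are known for logarithmic degree [ET11, GGM22] and for bounded arboricity [Sch23]. For complete graphs, Angel et al. [ABPW17] proved a polynomial bound, later improved to $O(\phi n^{7.83})$ [BCC21]. For arbitrary graphs, the bound $\phi n^{O(\log n)}$ of [ER17] was improved to $\phi n^{O(\sqrt{\log n})}$ in [CGV+20]. None of these results explains linear behavior.

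Angel et al. conjectured that on complete graphs every run has at most $n(\phi\log n)^{O(1)}$ moves with high probability [ABPW17, Conjecture 1.7]. They suggested that the same might hold on all graphs.

In this paper we answer both questions in terms of the maximum degree $\Delta$. In Section 3 we show that on every graph the sequential algorithm makes at most

$$\phi\, n\cdot 2^{O(\sqrt{\log(n\phi)\,\log\Delta})}$$

moves with high probability. This is $n^{1+o(1)}$ when $\phi$ and $\Delta$ are $n^{o(1)}$. In Section 4 we show that the condition on $\Delta$ is necessary, and that no firing order avoids it. In Section 5 we prove that for fixed $\Delta$ and $\phi$ the longest run has linear expected length. In Section 6 we show that, for $\Delta\ge5$, the constant in this linear bound must be exponential in $\phi$. Consequently the suggested bound $n(\phi\log n)^{O(1)}$ fails even at degree five.

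Earlier techniques are credited in the sections that use them.

## 2 The Discrete Hopfield Network with Random Weights

Let $G=(V,E)$ be a simple graph with $n$ nodes and degrees at most $\Delta$, where $2\le\Delta\le n$. A *random net* on $G$ with parameter $\phi\ge1$ has independent weights $w_e\in[-1,1]$, each with density at most $\phi$. Different edges may have different distributions. The model includes uniformly random weights, and also arbitrary weights to which noise has been added.

For a state $x\in\{+1,-1\}^V$, the *field* at $v$ and the *energy* are

$$h_v(x)=\sum_{u:\,uv\in E}w_{uv}x_u,\qquad H(x)=-\sum_{uv\in E}w_{uv}x_ux_v .$$

Node $v$ is *unhappy* if $x_vh_v(x)<0$. A state is *stable* if no node is unhappy. A *move* reverses one unhappy node. Its *gain* is $|h_v(x)|$, and it lowers $H$ by twice its gain.

A *run* is a sequence of moves. We write $T$ for the length of the longest run, over all initial states and all orders. Logarithms are to base 2.

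We use three simple facts.

**(F1)** The gains in a run add up to at most $n\Delta/2$.

**(F2)** While the outside neighbors of a set $U$ remain fixed, the moves of $U$ never restore an earlier state of $U$.

**(F3)** Let $\gamma_v=\min_x|h_v(x)|$ be the *gap* of $v$. Isolated nodes never move, and we give them gap $\infty$. Then $\Pr[\gamma_v<t]\le2^{\Delta+1}\phi t$.

The first two facts follow from the decrease of $H$. The third is a union bound over the states of the neighbors of $v$.

## 3 Almost-Linear Convergence of the Sequential Algorithm

A *schedule* is a sequence of nodes. To execute it, we examine its nodes in turn and move each one that is unhappy when examined. The *sequential algorithm*, Algorithm 1 of [KBDS93], repeats the schedule $1,2,\dots,n$. The *random-order algorithm* examines an independent, uniformly chosen node at each step.

**Proposition 1** *There is an absolute constant $C$ with the following property. Fix a schedule of length $S\ge n$, independently of the weights of a random net. With probability $1-O(1/S)$, its execution from every initial state makes at most $\phi n\,2^{C\sqrt{\log S\,\log\Delta}}$ moves.*

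**Corollary 2** *With probability $1-O(1/n)$, the sequential and random-order algorithms reach a stable state from every initial state within $\phi n\,2^{O(\sqrt{\log(n\phi)\log\Delta})}$ moves.*

**Proof:** Take $S=\lceil(n\phi)^A\rceil$ for a large constant $A$. Proposition 1 gives the stated bound for the first $S$ steps, and this bound is at most $(n\phi)^{1+2C\sqrt A}$.

Every stretch of $\lceil3n\ln S\rceil$ steps examines all nodes. For the random order, this fails with probability at most $1/S$. If $A$ is large enough, there are more disjoint stretches than moves. Some stretch therefore contains no move, and the state is then stable. □

As in [ER17, ABPW17], we subtract the fields at two moves of the same node. If both gains are small, the difference is an unlikely linear relation among the weights.

Those papers then pay for naming every move in a stretch of the run. We instead replay the algorithm and pay only for the moves that the replay cannot predict, much as in compression by mistake bounds [FW95]. We also confine the replay to one connected part of the net, so that a position in the whole graph is named only once.

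### 3.1 Episodes

Extend the schedule so that $S=2^\ell$, and put

$$\Lambda=\sqrt{\ell\log\Delta},\qquad \delta=\Lambda/\ell .$$

Then $\delta\le1$, $\ \delta\Lambda=\log\Delta$, and $\ell\le\Lambda^2$. Let $\varepsilon\le1$ be a number to be fixed later. A move is *small* if its gain is at most $\varepsilon$, and *large* otherwise.

Consider an execution. An *episode* consists of a dyadic interval $I$ of the schedule and a connected component $U$ of the subgraph induced by the nodes that move during $I$. The outside neighbors of $U$ do not move during $I$. We associate four numbers with an episode:

- $d=|U|$;
- $L$, the number of moves made by $U$ during $I$;
- $b$, the number of these moves that are large;
- $q$, the number of nodes of $U$ that move at least twice during $I$.

We call these $q$ nodes *repeated*, and the other nodes of $U$ *single*. The episode is *critical* if

$$q\ge\max\{\Lambda,\ \delta d,\ 2b\}\qquad\text{and}\qquad L\le2^{6\Lambda}d .$$

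**Lemma 3** *An execution with no critical episode makes at most $2^{O(\Lambda)}n/\varepsilon$ moves.*

**Proof:** We show by induction that every episode with $|I|=2^i$ satisfies

$$L\le2^{\Lambda+1}(1+\delta)^i(d+2ib). \tag{1}$$

For $i=0$ we have $L=d=1$. For $i>0$, the episode splits into episodes over the two halves of $I$. Their values of $L$ and $b$ add up to $L$ and $b$. Their values of $d$ add up to at most $d+q$. Hence

$$L\le2^{\Lambda+1}(1+\delta)^{i-1}\bigl(d+q+2(i-1)b\bigr). \tag{2}$$

If $q\le2b$ or $q\le\delta d$, then (2) implies (1).

Suppose $q<\Lambda$. By (F2), fewer than $2^q$ consecutive moves of the episode can be made by repeated nodes. Thus $L\le(d+1)2^q\le2^{\Lambda+1}d$, and (1) holds.

In the remaining case, (2) gives $L\le2^{\Lambda+1}e^\Lambda(\ell+1)d\le2^{6\Lambda}d$. The episode would then be critical, so this case does not occur.

Now sum (1) over the episodes whose interval is the whole schedule. Together they have at most $n$ nodes and, by (F1), at most $n\Delta/(2\varepsilon)$ large moves. Since $\ell\Delta=2^{O(\Lambda)}$, the bound follows. □

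### 3.2 Critical Episodes Are Unlikely

**Lemma 4** *Let $\varepsilon=2^{-C_1\Lambda}/\phi$, where $C_1$ is a sufficiently large absolute constant. With probability $1-O(1/S)$, no execution of the schedule has a critical episode.*

**Proof:** By (F3), except with probability $1/S$, all gaps are at least

$$t_0=1/(2^{\Delta+1}\phi S^2).$$

Assume this, and consider a critical episode. We describe it by a short transcript together with some real numbers in $[-\varepsilon,\varepsilon]$.

*Views and rank.* The *view* of $v\in U$ is the vector $z\in\mathbb R^E$ whose entry at an edge $uv$ with $u\in U$ is the current state of $u$. Its other entries are zero. Throughout $I$, the field at $v$ is

$$h_v(z)=\xi_v+\langle w,z\rangle$$

for a constant $\xi_v$.

For a repeated node $v$, let $A_v$ be the affine hull of its views at the small moves it has made so far in $I$. Initially $A_v$ is empty. A small move of $v$ is *new* if its view is not yet in $A_v$. Let $r_v$ be the final dimension of $A_v$, or zero if $A_v$ stays empty, and let $R=\sum_v r_v$. There are at most $R+q$ new moves.

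Each new move of $v$ after its first has a *difference vector* $(z-z^0)/2$. Here $z$ is its view and $z^0$ is the view at the first small move of $v$. This vector has integer entries, and its inner product with $w$ lies in $[-\varepsilon,\varepsilon]$. Let $r$ be the rank of all the difference vectors. By Lemma 11 in the Appendix, $r\ge R/2$.

Consecutive moves of a node have fields of opposite signs, and so have different views. Thus $r_v\ge1$ for each repeated node without a large move, and $R\ge q-b\ge q/2$. It follows that

$$q,\ b,\ R=O(r),\qquad d\le4r/\delta,\qquad r\ge\Lambda/4. \tag{3}$$

*Live examinations.* An examination of $v\in U$ is *live* if it is the first examination of $v$ in $I$, or if a neighbor has moved since the previous one. Only a live examination can produce a move. The number of live examinations is at most

$$d+\Delta L\le r\,2^{O(\Lambda)}. \tag{4}$$

We refer to them by their serial numbers, which a replay can compute as it goes.

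*Replaying the repeated nodes.* The transcript lists the new moves and the large moves of repeated nodes. From the first list the replay maintains each $A_v$.

Whenever a difference vector is independent of all earlier ones, the replay reads its inner product with $w$. It reads exactly $r$ real numbers in all. At every moment it can therefore compute $\langle w,z-z'\rangle$ for all $z,z'\in A_v$.

Consider a live examination of a repeated node $v$ with view $z$. If $z\notin A_v$, then $v$ moves exactly when the examination is listed as new or large.

If $z\in A_v$, the replay needs the sign of $h_v(z)$. Put $N=6(\Delta+1)$. The replay keeps a *reference view* $z^*\in A_v$ and a number $c$ with

$$|c-h_v(z^*)|\le|h_v(z^*)|/N .$$

The first reference is $z^0$, and the transcript supplies its $c$. The replay uses the sign of the estimate $c+\langle w,z-z^*\rangle$.

If the estimate is zero or has the wrong sign, the transcript lists the examination as a *correction*. The view $z$ then becomes the reference, and the transcript supplies a new $c$, which has the right sign.

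At a correction we have $|h_v(z)|\le|h_v(z^*)|/N$. The vectors $(z^*,1)$, taken over the successive references of $v$, span at most $r_v+1\le\Delta+1$ dimensions. By Lemma 12, node $v$ has at most $2(r_v+1)$ references. Hence there are $O(r)$ references altogether.

Every reference field has absolute value in $[t_0,\varepsilon]$. We may therefore take $c=\pm\varepsilon(1+1/N)^{-j}$ with an integer $0\le j=O(\Delta(\Delta+\ell))$. This leaves $2^{O(\Lambda)}$ possible values for each $c$.

*Replaying the single nodes.* These may greatly outnumber the repeated nodes, so they need a cheaper description. Suppose a single node $v$ moves at an examination other than its first in $I$. Call the last preceding move by a neighbor its *trigger*. Then $v$ moves at its first examination after the trigger.

Suppose the trigger is a move of a repeated node $u$. At the next move of $u$, if there is one, the state of $v$ differs from its state at all earlier moves of $u$ in $I$. That next move is therefore new or large. So repeated nodes make at most $q+(R+q)+b=O(r)$ triggers. The transcript lists them.

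Call an examination of a single node *eligible* in either of two cases:

- it is the node's first examination in $I$;
- it is the node's first examination after a neighbor's move, where that move is a listed trigger or is made by a single node.

The replay recognizes eligible examinations, and there are $Q=O(\Delta(d+r))$ of them. The transcript lists those, at most $d$ in number, at which a move occurs. The number of possible lists is at most

$$\sum_{i\le d}\binom Qi\le\Delta^d(1+1/\Delta)^Q=\Delta^d\,2^{O(d+r)}. \tag{5}$$

*Counting transcripts.* The transcript also gives $I$, the set $U$, the states of $U$ at the start of $I$, and which nodes are single. There are at most $2S$ choices for $I$. There are at most $n\Delta^{2d}$ connected sets of size $d$, since each is traced by a walk around a spanning tree. The states and node types give a factor $4^d$.

By (3), $d\log\Delta\le4\Lambda r$. So these choices and (5) together number at most $2Sn\,2^{O(\Lambda r)}$.

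By (4), each of the four lists of $O(r)$ live examinations has $2^{O(\Lambda r)}$ possibilities. The same holds for the list of values $c$. Thus there are at most $2Sn\,2^{C_0\Lambda r}$ transcripts of rank $r$, where $C_0$ does not depend on $C_1$.

*The probability of one transcript.* Fix a transcript of rank $r$, and feed the replay an arbitrary vector $y\in[-\varepsilon,\varepsilon]^r$. Discard $y$ if the replay cannot follow the transcript or does not read exactly $r$ numbers. Otherwise the replay produces the integer matrix $M$, of rank $r$, whose rows are the difference vectors for which it read a number.

Let $B_M$ be the set of $y$ that produce $M$. These are finitely many disjoint Borel subsets of $[-\varepsilon,\varepsilon]^r$. If the weights $w$ admit an episode with this transcript, then $Mw\in B_M$ for some $M$. By Lemma 10, this has probability at most

$$\sum_M\phi^r\operatorname{vol}(B_M)\le(2\phi\varepsilon)^r .$$

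Take $C_1=C_0+17$. Summing over all transcripts gives

$$2Sn\sum_{r\ge\Lambda/4}2^{-16\Lambda r}\le4S^2\,2^{-4\Lambda^2}\le4S^{-2}. \qquad\square$$

Proposition 1 follows from Lemmas 3 and 4.

The initial state may depend on the weights. In particular, the bound covers the recovery of a stable net after a prescribed change to one weight, provided the changed net still satisfies the assumptions of Section 2. This is the incremental problem of [KBDS93, Section 7].

## 4 A Superlinear Lower Bound for Every Firing Order

We now show that the restriction on the degree is necessary. Networks in which every run is long are known for exact weights [SY91, MS24] and for unit weights [PW19]. The difficulty here is that every pair of nodes carries noise as large as the intended weights.

**Proposition 5** *For every sufficiently large $n_0$ there is a random net with $\phi=1$ on a complete graph with $n\in[n_0/2,n_0]$ nodes that has the following property. With probability $1-o(1)$, every run from the state $(-1,\dots,-1)$ to a stable state has $\Omega(n^{3/2}/\log^4n)$ moves.*

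**Proof:** We build a small counter whose legal states lie in a deep, gently sloping valley of the energy. We then replace each of its nodes by a large block. The noise is too weak to take a run out of the valley or to stop it on the slope.

*The counter.* For $0\le p\le6$, let $s(p)\in\{+1,-1\}^6$ have $+1$ in exactly its first $p$ places. Extend this to all integers by $s(p+6)=-s(p)$. These twelve vectors form an induced cycle in the cube.

The vectors $s(0),\dots,s(5)$ are a basis of $\mathbb R^6$. Hence, whenever $F(u+6)=-F(u)$ for all integers $u$, there is a bilinear form $B$ with

$$B(s(p),s(p'))=F(p-3p')\qquad\text{for all }p,p'.$$

Let $B_0$ be the form for which $F(u)=1$ on $0\le u\le5$. Let $B_1$ be the form for which $F(u)=u$ there.

The counter has $K=6(k+1)$ coordinates, arranged in registers $x^1,\dots,x^{k+1}\in\{+1,-1\}^6$. Define

$$D(y)=4-\sum_{i=1}^5y_iy_{i+1}+y_1y_6,\qquad D'(y)=5-\sum_{i=1}^5y_iy_{i+1}.$$

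The function $D$ vanishes on the vectors $s(p)$, and $D'$ vanishes on $\pm s(0)$. Each is at least 2 elsewhere. For a large absolute constant $C_2$, put

$$\Pi(x)=C_2\Bigl(D'(x^{k+1})+\sum_{j\le k}D(x^j)\Bigr)+\sum_{j\le k}\bigl(1-B_0(x^j,x^{j+1})\bigr).$$

Call $x$ *legal* if every term in this expression vanishes. Then $\Pi\ge1$ on illegal states, because $C_2$ outweighs the two bilinear terms that involve an invalid register. Moreover, each illegal state has at most 12 coordinates whose values already make it illegal.

Consider a legal state with $x^{k+1}=s(0)$. It has unique *digits* $u_1,\dots,u_k\in\{0,\dots,5\}$ such that

$$x^j=s(P_j),\qquad P_{k+1}=0,\qquad P_j=3P_{j+1}+u_j .$$

A flip of one coordinate that preserves legality lies in some register $j\le k$. It changes $u_j$ by $\pm1$ and, if $j>1$, changes $u_{j-1}$ by $\mp3$. Thus it changes $P_j$ by $\pm1$ and leaves the other $P_i$ unchanged. According to this sign, we call the coordinate *forward* or *backward*. All other coordinates are *blocked*.

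Two properties follow.

- Unless all digits equal 5, there is a forward coordinate: take the least $j$ with $u_j<5$.
- Any two forward coordinates can be flipped together, and the result is legal.

On these legal states, $\sum_jP_j$ equals the quadratic form

$$\tau(x)=\sum_{j\le k}\tfrac12(3^j-1)\,B_1(x^j,x^{j+1}).$$

Choose $\lambda=\Theta(3^{-k})$ so that $|\lambda\tau|\le2^{-15}$ on the whole cube. Put

$$H_0=\Pi-\lambda\tau=\text{const}-\sum_{u<v}w^0_{uv}x_ux_v .$$

The coefficients satisfy $|w^0_{uv}|\le J$ for an absolute constant $J$.

*The network.* Choose $3^k=\Theta(\sqrt{n_0}/\log^3n_0)$. Let $m=\lfloor n_0/K\rfloor$ and $n=Km$, and replace each coordinate by a block of $m$ nodes. The mean weight between blocks $u$ and $v$ is $w^0_{uv}/(2J)$. The mean weight inside a block is zero.

Add independent noise, uniform on $[-\frac12,\frac12]$, to every weight, and let $Z$ be the noise matrix. With probability $1-o(1)$,

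$$\|Z\|=O(\sqrt n),\qquad \|Z\bar x\|_\infty\le\sqrt n\log n \tag{6}$$

for all $2^K=n^{O(1)}$ states $\bar x$ that are constant on blocks. The first estimate is the standard norm bound for symmetric matrices with independent, bounded, centered entries [FK81]. The second follows from Hoeffding's inequality. Assume (6).

*A run stays in the valley.* Given a state $y$ of the network, let $x_u$ be the majority value in block $u$, with ties resolved to $+1$. Let $f_u\le\frac12$ be the fraction of the block that disagrees with $x_u$.

Write $\Pi[f]$ and $H_0[f]$ for the expected values when each $x_u$ is reversed independently with probability $f_u$. The energy of $y$ is

$$\frac{m^2}{2J}H_0[f]+\text{const}+O(n^{3/2}).$$

Initially $H_0[f]=0$, and $n^{3/2}=o(m^2)$. So throughout any run,

$$\Pi[f]\le2^{-14}. \tag{7}$$

An illegal $x$ would give $\Pi[f]\ge2^{-12}$. Thus $x$ walks through legal states, one coordinate at a time, and $x^{k+1}$ remains $s(0)$.

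Write $\Pi[f]=\Pi_1+\Pi_2$ as the sum of its linear and quadratic parts in $f$. The coefficients of $\Pi_1$ are nonnegative, and they are at least 1 at blocked coordinates. Since $\Pi[2f]=2\Pi_1+4\Pi_2\ge0$, we get

$$\Pi_1\le2\Pi[f],\qquad \Pi[2f]\le4\Pi[f].$$

In particular, $f_u\le2^{-13}$ for every blocked $u$.

Let $\partial_u$ denote the derivative of $H_0[f]$ with respect to $f_u$. We claim that

$$\partial_u\ge\tfrac14\qquad\text{for blocked }u. \tag{8}$$

The corresponding derivative of $\Pi$ is at least 1 at the point $0$. At the point $2f$ it is at least $-2^{-11}$, since raising coordinate $u$ to 1 leaves $\Pi$ nonnegative. Its value at $f$ is the average of these two values. The term $\lambda\tau$ changes the derivative by at most $2^{-14}$, which proves (8).

*A run cannot stop early.* Suppose that the run reaches a stable state $y$ and that $x$ has a forward coordinate. Let $f^*=\max_uf_u$, and let $\bar x$ be the block-constant state given by $x$.

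Suppose $|\partial_u|\ge\lambda/2$. Call a node of block $u$ *misplaced* if the mean weights alone would make it unhappy. These are the disagreeing nodes when $\partial_u>0$, and the agreeing nodes when $\partial_u<0$.

By stability, a misplaced node $i$ has $|(Zy)_i|\ge m|\partial_u|/(4J)$. Since $m\lambda=\Theta(\sqrt n\log^2n)$, estimate (6) gives

$$|(Z(y-\bar x))_i|\ge m|\partial_u|/(8J).$$

On the other hand, $\|Z(y-\bar x)\|^2=O(n^2f^*)$. So the misplaced fraction of block $u$ is at most

$$\kappa f^*/\partial_u^2,\qquad\text{where }\kappa=O(\log^3n/n)\text{ and }K\kappa=o(\lambda^2). \tag{9}$$

At least half of each block agrees with $x$. Hence (9) implies

$$\partial_u>-\lambda/2\qquad\text{for all }u. \tag{10}$$

Now write $\partial_u=\alpha_u+\sum_{v\ne u}\beta_{uv}f_v$, where $|\beta_{uv}|\le4J$. We have $\alpha_u=-\lambda$ for forward $u$, and $\alpha_u=\lambda$ for backward $u$.

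Suppose neither $u$ nor $v$ is blocked. If flipping both is legal, they lie in different registers and their effects on $\tau$ add, so $\beta_{uv}=0$. Otherwise $\beta_{uv}\ge\frac12$. In particular, $\beta_{uv}=0$ for two forward coordinates.

By (8) and (9), a blocked $u$ has $f_u\le16\kappa f^*$. All blocked coordinates together therefore contribute $o(\lambda)$ to any derivative. It follows that a backward $u$ has $\partial_u\ge\lambda/2$, and so $f_u\le4\kappa f^*/\lambda^2$. Both $16\kappa$ and $4\kappa/\lambda^2$ are less than 1. We can thus choose a forward $v$ with $f_v=f^*$.

Let $u$ be backward with $\beta_{uv}\ne0$. Then $\partial_u\ge(\lambda+f^*)/2$, and (9) gives $f_u\le\kappa/\lambda$. Therefore

$$\partial_v\le-\lambda+O(K\kappa/\lambda)+o(\lambda)=-\lambda+o(\lambda),$$

which contradicts (10).

*Counting moves.* The run must therefore end with all digits equal to 5. So $P_1$ travels from $0$ to $5(3^k-1)/2$ in steps of $\pm1$.

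Whenever $P_1\equiv3\pmod6$, the second coordinate of the first register is blocked. All but a $2^{-13}$ fraction of its block then agrees with it. Its sign is opposite at $P_1=6i+3$ and at $P_1=6i+9$, so this block makes at least $m/2$ moves in between. The total is $\Omega(m3^k)=\Omega(n^{3/2}/\log^4n)$. □

Proposition 5 disproves Conjecture 1.7 of [ABPW17], and it does so for every firing rule at once. It also contrasts with [KBDS93, Proposition 5]. There, for weights of one sign, the same initial state is within $n$ moves of stability.

**Corollary 6** *Fix $\phi\ge1$ and a degree bound $\Delta(n)\le n$. The sequential algorithm makes $n^{1+o(1)}$ moves from every initial state, with high probability, on all random nets with these parameters if and only if $\Delta(n)=n^{o(1)}$.*

**Proof:** Sufficiency is Corollary 2. Conversely, suppose that $\Delta\ge n^c$ for some $c>0$ and infinitely many $n$.

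Cover at least half of the nodes by disjoint copies of the net of Proposition 5 with $n_0=\Delta$. By Markov's inequality, with probability $1-o(1)$ at least half of the copies have the stated property. Every run from the all-off state to a stable state then has $\Omega(n\sqrt\Delta/\log^4\Delta)$ moves. □

## 5 Linear Convergence for Networks of Bounded Degree

For bounded degree we can remove both the factor $n^{o(1)}$ and the restriction on the order. The next bound covers the rule that moves the most unhappy node, and also an adversary who knows the weights.

**Proposition 7** *Fix $\Delta$. Every random net of degree at most $\Delta$ satisfies*

$$\mathbb E\,T\le\phi\,n\,2^{O(\min\{\phi,\sqrt{\log n}\})},$$

*where the implied constant depends only on $\Delta$. In particular, $\mathbb E\,T=O(n)$ for fixed $\phi$.*

The proof uses an energy with slowly varying multipliers. Such energies have been used for majority dynamics on graphs of slow growth [GH00, TT15], and percolation arguments for random couplings appear in [NNS00]. Here the multipliers are adapted to the weights, and no growth condition is needed.

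**Proof:** Put $a=1/(\Delta+1)$ and $\varepsilon=c/\phi$, for a small constant $c=c(\Delta)$. Call $v$ *$j$-weak* if $\gamma_v<2^{-j}\varepsilon$, and *weak* if it is $0$-weak.

Any $k$ nodes include at least $ak$ pairwise nonadjacent ones, whose gaps are independent. By (F3), we can choose $c$ so that

$$\Pr[\,k\text{ given nodes are all }j\text{-weak}\,]\le(8\Delta)^{-12k}\,2^{-ajk}. \tag{11}$$

Let $j_v$ be the least $j\ge0$ for which the component of $v$ among the $j$-weak nodes has at most $j$ nodes. This component is empty if $v$ is not $j$-weak. At most $\Delta^{2j}$ connected sets of $j+1$ nodes contain $v$, so

$$\Pr[j_v>j]\le2^{-aj^2}. \tag{12}$$

*Moves are paid for by nearby gains.* Fix a run. Let $M_v$ be the number of moves of $v$, and let $g_v$ be their total gain. With $j=j_v$, we have

$$M_v\le2^j+\frac{4^j}{\varepsilon}\sum_{u:\,\operatorname{dist}(u,v)\le j}g_u. \tag{13}$$

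If $v$ is not $j$-weak, this holds because each of its moves gains at least $2^{-j}\varepsilon$. Otherwise, consider the outside neighbors of its component. They lie within distance $j$ of $v$, and each of their moves gains at least $2^{-j}\varepsilon$. While they stay fixed, the component makes fewer than $2^j$ moves, by (F2). This proves (13).

*The weighted energy.* Give an edge length 0 if one of its ends is weak, and length 1 otherwise. Let $\rho$ be the resulting distance, and let $\eta=\varepsilon/(2\Delta)$. Define

$$c_u=\max_v\ (8\Delta)^{j_v}(1+\eta)^{-\rho(u,v)} .$$

Let $j^*$ be the largest $j_v$ among the nodes with $\operatorname{dist}(u,v)\le j_v$. A ball of radius $j$ has at most $2\Delta^j$ nodes, so

$$\sum_{v:\,\operatorname{dist}(u,v)\le j_v}4^{j_v}\le4(4\Delta)^{j^*}\le4c_u .$$

Summing (13) therefore gives

$$\sum_vM_v\le\sum_uc_u+\frac4\varepsilon\sum_uc_ug_u. \tag{14}$$

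Now consider

$$H_c(x)=-\sum_{uv\in E}\max\{c_u,c_v\}\,w_{uv}x_ux_v .$$

If $v$ is weak, all multipliers on its edges equal $c_v$. A move of $v$ with gain $g$ then lowers $H_c$ by $2c_vg$.

If $v$ is not weak, these multipliers lie between $c_v$ and $(1+\eta)c_v$, and $g\ge\varepsilon$. The move then lowers $H_c$ by at least $2c_v(g-\Delta\eta)\ge c_vg$.

Since $|H_c|\le\Delta\sum_uc_u$, we obtain $\sum_uc_ug_u\le2\Delta\sum_uc_u$. By (14),

$$T=O(\phi)\sum_uc_u. \tag{15}$$

*The size of the multipliers.* By (12), $\Pr[\max_vj_v>j]\le n2^{-aj^2}$. This gives $\mathbb E\,c_u\le2^{O(\sqrt{\log n})}$. It remains to prove that $\mathbb E\,c_u\le2^{O(\phi)}$.

Consider a simple path from $u$ with $m>2r$ edges. If its length is $r$, then at least $m/4$ of its nodes are weak. By (11), this has probability at most

$$2^{m+1}(8\Delta)^{-3m}\le(2\Delta)^{-2m}.$$

There are at most $\Delta^m$ paths from $u$ with $m$ edges. Summing over all simple paths, and using (12) and the Cauchy–Schwarz inequality, we get

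$$\Pr[\exists v:\ \rho(u,v)=r,\ j_v>j]\le\Bigl(\sum_{m\le2r}\Delta^m+\sum_{m>2r}2^{-m}\Bigr)2^{-aj^2/2}\le3\Delta^{2r}2^{-aj^2/2}.$$

Put $\beta=\log(1+\eta)/\log(8\Delta)=\Theta(1/\phi)$. If $c_u>(8\Delta)^{s+1}$, then some $v$ has $j_v>s+1+\beta\rho(u,v)$. Hence

$$\Pr[c_u>(8\Delta)^{s+1}]\le\sum_{r\ge0}3\Delta^{2r}2^{-a(s+\beta r)^2/2}\le6\cdot2^{-as^2/2},$$

provided $as\beta\ge2\log\Delta+1$. This condition holds for all $s$ beyond some $s_0=O(\phi)$. Thus $\mathbb E\,c_u\le2^{O(\phi)}$, and (15) completes the proof. □

## 6 A Matching Lower Bound at Degree Five

One might expect the constant in Proposition 7 to be polynomial in $\phi$. It is not. A large net can contain a rare place where the noise happens to spare a small exponential example, and a run can carry energy there from far away.

**Proposition 8** *For all sufficiently large $n$ and $\phi$ there is a random net of degree at most 5 with*

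$$\mathbb E\,T\ge n\,2^{\Omega(\min\{\phi,\sqrt{\log n}\})}.$$

*The same lower bound on $T$ holds with probability $1-o(1)$.*

**Proof:** Write $y_v=(1+x_v)/2$, and call $v$ *on* if $y_v=1$. We first specify nominal weights and thresholds $\theta_v$.

To realize a threshold, attach to $v$ a private leaf by an edge of weight $\sum_uw_{uv}-2\theta_v$, where the sum is over the other neighbors of $v$. The leaf is on, and our run never moves it. The field at $v$ is then twice its *excess* $\sum_uw_{uv}y_u-\theta_v$. All other nodes start off, unless we say otherwise.

Put

$$p=\lfloor\phi/18\rfloor,\qquad k=\bigl\lfloor\min\{\phi/2000,\ \sqrt{\log n}/7\}\bigr\rfloor,\qquad r=42k^2,$$

and let $a_i=4p-2(i\bmod p)$.

*The collector.* Take a butterfly with nodes $(i,z)$, where $0\le i\le r$ and $z\in\{0,1\}^r$. For $i\ge1$, join $(i,z)$ to $(i-1,z)$ and to $(i-1,z\oplus e_i)$ by edges of weight $a_i$. Give it threshold $a_{i+1}+1$.

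Each node of layer $r$ is the root of a binary tree whose leaves are all of layer 0. Our run uses one such tree, and the remaining butterfly nodes stay off.

A node of layer 0 has threshold $a_0+a_1+1$ and two private sources, each joined to it with weight $a_0$. The first source has threshold $-1$. The second starts on and has threshold $a_0+1$.

We can turn on the first source and then the node. Later we can turn off the second source and then the node. Thus each node of layer 0 can make one *pulse*: it turns on and later off, whatever the state of its parent.

Consider a tree node of layer $i\ge1$. It can turn off whenever both its children are off.

- If $p$ does not divide $i+1$, then $a_i=a_{i+1}+2$, and one child suffices to turn it on. It makes one pulse for each pulse of either child.
- Otherwise $2a_i=a_{i+1}+4$, and both children together turn it on. It makes as many pulses as each child.

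The root therefore makes at least $2^{r-(r+1)/p}\ge2^{r-k/2}$ pulses. All these moves have excess at least 1 in absolute value.

*The amplifier.* To each node $u_0$ of layer $r$, attach a chain of $k$ doubling stages, in the spirit of the exponential example of [KBDS93]. Stage $j$ has nodes $\alpha_j,\beta_j,u_j$. In units of $24^{-j}$:

- the edges $u_{j-1}\alpha_j$ and $u_{j-1}\beta_j$ have weight 6;
- the edges $\alpha_ju_j$ and $\beta_ju_j$ have weights $2$ and $-2$;
- the thresholds of $\alpha_j,\beta_j,u_j$ are $3,3,1$.

In these units, the next stage adds between $0$ and $\frac12$ to the excess of $u_j$. In particular, the first stage adds at most $\frac12<a_{r+1}$ at the root, so the root's pulses remain valid.

After $u_{j-1}$ turns on, move $\alpha_j,u_j,\beta_j,u_j$ in this order. After it turns off, move $\beta_j,u_j,\alpha_j,u_j$. After each move of $u_j$, run the next stage in the same way.

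Every one of these moves has an excess of the correct sign and of absolute value at least $24^{-k}/2$. Each move of the root yields $2^k$ moves of $u_k$.

*The noise.* Add independent noise, uniform on $[-\frac14,\frac14]$, to each weight. All nominal weights have absolute value at most $8p$. After division by $9p$ we thus have a random net of degree at most 5, with densities $18p\le\phi$. We continue in the undivided units.

The noise changes each field by at most $5/4<2$, so the collector always works. An amplifier works if each of its $7k$ edges has noise at most $24^{-k}/10$ in absolute value. This has probability

$$(0.4\cdot24^{-k})^{7k}\ge2^{-r}.$$

There are $2^r$ independent amplifiers, so with probability at least $\frac12$ one of them works. Using its root, we obtain a run of at least $2^{r+k/2}$ moves.

The construction has at most $4r2^r=n^{1-\Omega(1)}$ nodes. Take $\lfloor n/(4r2^r)\rfloor$ disjoint copies, and pad with isolated nodes. With probability $1-o(1)$, at least a third of the copies succeed. Then $T=\Omega(n2^{k/2}/k^2)$. □

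**Corollary 9** *Fix $\Delta\ge5$. For sufficiently large $n$ and $\phi$ with $\phi\le2^{\sqrt{\log n}}$, the worst-case value of $\mathbb E\,T$ over random nets of degree at most $\Delta$ is $n\,2^{\Theta(\min\{\phi,\sqrt{\log n}\})}$.*

This follows from Propositions 7 and 8. At $\phi=\sqrt{\log n}$ the value exceeds $n(\phi\log n)^c$ for every constant $c$.

## 7 Summary

For a fixed amount of independent noise, the degree of a symmetric network decides whether almost-linear convergence is guaranteed.

1. For bounded degree, the expected number of moves is linear under every firing order.
2. For degree $n^{o(1)}$, the sequential and random-order algorithms make $n^{1+o(1)}$ moves with high probability.
3. For degree $n^{\Omega(1)}$, there are random nets and initial states from which every order needs $n^{1+\Omega(1)}$ moves with high probability.

Two questions are not settled here. Proposition 1 requires a schedule chosen independently of the weights, so for unbounded degree it does not cover the most-unhappy rule. Also, the lower bound of Section 4 uses designed mean weights. It does not decide whether the sequential algorithm is almost linear on complete graphs with identically distributed, centered weights.

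## A Appendix

We prove the three facts from linear algebra used in Section 3. The first is Lemma 2.1 of [ABPW17], which follows [ER17].

**Lemma 10** *If $M$ is an integer matrix with $r$ independent rows, then $Mw$ has density at most $\phi^r$.*

**Proof:** Choose $r$ columns that form a nonsingular matrix, and condition on all the other weights. The chosen weights have joint density at most $\phi^r$. The determinant is a nonzero integer, so the change of variables cannot increase this bound. □

**Lemma 11** *For each node $v$, let $Y_v\subseteq\mathbb R^E$ be a subspace supported on the edges at $v$. Then $\dim\sum_vY_v\ge\frac12\sum_v\dim Y_v$.*

**Proof:** Order the edges, and give each $Y_v$ a basis whose vectors have distinct leading edges. An edge leads at most two of all these vectors, one for each of its ends. Vectors with distinct leading edges are independent. □

The last lemma is a variant of one due to Goemans (see [Rad98]).

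**Lemma 12** *Let $z_1,\dots,z_p$ have entries in $\{0,\pm1\}$ and span at most $k\ge1$ dimensions. Let $N\ge6k$ be an integer. Suppose that a linear function $f$ satisfies $0<|f(z_{i+1})|\le|f(z_i)|/N$ for all $i<p$. Then $p\le2k$.*

**Proof:** Otherwise we may assume that $p=2k+1$. Consider the $N^p$ sums $\sum_in_iz_i$ with $n_i\in\{0,\dots,N-1\}$. They have distinct values of $f$, because the first coefficient at which two sums differ outweighs all the later ones.

Each sum is determined by a fixed set of at most $k$ of its coordinates. Each of these coordinates takes at most $2pN\le N^2$ values. Hence $N^{2k+1}\le N^{2k}$, a contradiction. □
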